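\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumitem,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\qed}{\hfill $\square$}

\begin{document}
\title{A Cube-Root Law for Online Distributed Optimal Power Flow with Arbitrary Bounded Loads and Stationary Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online optimal power flow when loads and renewable availability are arbitrary bounded sequences. The benchmark is any schedule, chosen with knowledge of these sequences, whose accumulated imbalance never exceeds $S$ at any bus. The case $S=0$ is the usual dynamic regret. Assume that such a schedule exists and that the cost is convex, fixed and known. For any fixed compact convex network model, we give a distributed algorithm whose regret is at most a prescribed constant and whose accumulated imbalance over $T$ rounds is $O((T\log T)^{1/3})$. It needs no Slater condition, multiplier bound or bound on load variation. For DC networks with angle bounds only, and for radial DC networks with line limits, one local gradient step per round gives imbalance $\tilde O(T^{1/3})$ at each of the $N$ buses, whatever the diameter. Unknown i.i.d. increasing, strongly convex quadratic costs raise the expected regret only to $O(N\log T)$. The exponent $1/3$ is optimal. For $S=0$ it is forced on distributed algorithms by a path of $\Theta(T^{1/3})$ buses. For $S>0$ it is forced even on centralized algorithms, in every DC or AC network that has a generator with strictly convex quadratic cost. For $S>0$ and a worst-case convex cost, the factor $(\log T)^{1/3}$ is necessary too.
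\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{ind} and solar generation make the net load of a power grid hard to predict. Online optimal power flow (OPF) asks what can be guaranteed without a forecast. Chatterjee and Kalaimani \cite{ck} posed a distributed version in which buses talk only to their neighbours and power balance is a long-term equality constraint. They give $O(\sqrt T)$ bounds on static regret and on accumulated imbalance. Their costs may vary arbitrarily, but their analysis keeps the loads and generation limits constant, and it assumes that the multipliers stay bounded.

This leaves open the effect of the renewables themselves. Once the net load moves, a fixed dispatch is usually infeasible. The natural benchmark is then an operator who knows the future loads and redispatches in every round, perhaps using some storage. The accumulated imbalance of an online algorithm is the energy buffer that it needs at each bus. We ask: \emph{how large a buffer lets neighbour-to-neighbour dispatch match the cost of this operator on every load sequence?}

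For a fixed convex cost, we show that the worst-case answer is $T^{1/3}$ up to logarithmic factors. Either distance in the network or storage in the benchmark is enough to force this rate.

\subsection{Related Work}
Dynamic regret under changing constraints is usually bounded through the variation of the optimal dispatch or of the constraints \cite{yi,lupien}. Such bounds become linear when the load moves by a constant amount in each round. For recent work on distributed online dispatch, see \cite{zhou}.

For arbitrary additive perturbations, Valls \emph{et al.} \cite{valls} obtain violation $O(T^\epsilon)$ and regret $O(T^{\max\{\epsilon,1-\epsilon\}})$ against a fixed decision, under a Slater condition. The closest predecessor is Neely's universal scheduling \cite{neely}. It competes with look-ahead schedules on arbitrary sample paths and, under a Slater condition, trades backlog $O(V)$ for regret $O(T/V)$. To our knowledge, the resulting $\sqrt T$ is the best earlier joint rate for arbitrary loads and general convex models. Slater conditions have been removed in other online models \cite{sinha,yulee}.

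Curvature is known to matter in queueing. Berry and Gallager \cite{berry} found an inverse-square trade-off between cost and delay for a stochastic queue. Without costs, bounded backlog is achievable for adversarial single-commodity flows \cite{akk}. Subgradient dynamics have bounded sensitivity to cumulative perturbations for polyhedral potentials, but not for all convex ones \cite{stg,sg}.

Several of our tools come from elsewhere. The hyperbolic cosine potential is from balancing games \cite{spencer}. Discounted exponential potentials appear in parameter-free learning \cite{mo}, and an exponential Lyapunov function is used in \cite{sinha}. The inner iteration is the accelerated method of \cite{at,tseng}. Wan \emph{et al.} \cite{wan} spread an accelerated iteration over a block of rounds, and use propagation delay in lower bounds. Our random prices rely on the large variation of bounded martingales \cite{mz}.

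\subsection{Contributions and Outline}
All upper bounds assume bounded data and the existence of a benchmark schedule.
\begin{enumerate}
\item For a fixed known convex cost and a fixed convex network model, we obtain constant regret with violation $O((T\log T)^{1/3})$. For box-constrained DC models, a local first-order version has violation $\tilde O(T^{1/3})$, with no dependence on diameter or spectral gap (Theorems~\ref{th:reg} and~\ref{th:viol}).
\item We extend the regret bound to unknown i.i.d. quadratic costs and to drifting costs. For a fixed known cost we also treat the nonconvex AC equations, in expectation and without a claim of computational efficiency (Corollary~\ref{cor:ac}).
\item We prove matching lower bounds on the exponent, for distributed algorithms when $S=0$ and for all algorithms when $S>0$. In the latter case the worst-case rate is exactly $(T\log T)^{1/3}$ (Theorems~\ref{th:path}--\ref{th:every}).
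\end{enumerate}

Section~\ref{sec:pre} fixes notation and Section~\ref{sec:form} states the problem. Sections~\ref{sec:alg} and~\ref{sec:an} give the algorithm and its analysis. Section~\ref{sec:low} contains the lower bounds, and Section~\ref{sec:con} concludes. The lemmas are proved in the Appendix.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
Vector inequalities are coordinatewise. The symbol $\tilde O$ hides powers of $\log(NT)$. For an integer $\tau\ge1$, the rounds $1,\dots,T$ are split into $K=\lceil T/\tau\rceil$ blocks
\[
I_k=\{(k-1)\tau+1,\dots,\min(k\tau,T)\}.
\]

\subsection{Convex Analysis}
For $\beta>0$ we use the convex potential
\[
\Psi(z)=\sum_{i=1}^N\cosh(\beta z_i),\qquad z\in\R^N,
\]
and the elementary inequality
\begin{equation}\label{eq:cosh}
\cosh(a+b)\le e^{|b|}\cosh a .
\end{equation}

\subsection{Graph Theory}
The buses $1,\dots,N$ form a connected undirected graph of diameter $D$. Its edges are both power lines and communication links. Each bus is run by one agent, and $\mathcal N_i$ is the set of neighbours of bus $i$.

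\section{Problem Formulation}\label{sec:form}
\subsection{Power Network Model}
The operating point $x$ lies in a fixed compact set $X$, which describes the limits that must hold in every round. For a matrix $A$, the entry $(Ax)_i$ is the conventional generation at bus $i$ minus the power leaving it on lines. The main examples are the following.
\begin{enumerate}[label=(M\arabic*)]
\item The DC model of \cite{ck}, on any graph. Here $x=(p,\theta)$, with $0\le p_i\le P_i$ and each angle in an interval, and
\[
(Ax)_i=p_i-\sum_{j\in\mathcal N_i}B_{ij}(\theta_i-\theta_j).
\]
\item A radial DC network with line limits. Here $x$ lists generator outputs and line flows, each in an interval.
\item A meshed DC network with line limits, or a convex relaxation of the AC equations.
\end{enumerate}
The set $X$ is convex in all three cases, and it is a box in (M1) and (M2). For the exact AC model we replace $Ax$ by a continuous map $q(x)$ and drop convexity.

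\subsection{Generation and Load Model}
In round $t$, agent $i$ sees its available renewable power $\bar r_{i,t}\ge0$, which is free and may be curtailed. The agents choose $x_t\in X$ and renewable outputs $0\le r_t\le\bar r_t$. Each agent then sees its net load $d_{i,t}\in\R$ and its part of the cost $f_t:X\to\R$. The accumulated imbalance is
\[
s_t=\sum_{t'\le t}(Ax_{t'}+r_{t'}-d_{t'}),\qquad s_0=0 .
\]
A \emph{distributed} algorithm ends each round with at most four exchanges of messages between neighbours. Apart from the fixed network data, an agent knows only its own observations and the messages it receives.

\subsection{Constrained Online Learning over Networks}
A schedule $(x_t^*,r_t^*)_{t\le T}$ with $x_t^*\in X$ and $0\le r_t^*\le\bar r_t$ is \emph{$S$-balanced} if its accumulated imbalance satisfies $\|s_t^*\|_\infty\le S$ for all $t$. The regret against such a schedule and the violation are
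\[
\mathcal R(T)=\sum_{t=1}^T\big[f_t(x_t)-f_t(x_t^*)\big],\qquad
\mathcal V(T)=\max_{t\le T}\|s_t\|_\infty .
\]
For $S=0$, the best schedule solves the OPF problem of each round exactly.

\begin{remark}
The violation in \cite{ck} is $|\sum_i s_{i,T}|$, which is at most $N\mathcal V(T)$. Both measures let mismatches cancel over time. We do not claim that the mismatch in a single round is small.
\end{remark}

\begin{remark}
This benchmark requires some restriction on the costs. Suppose that two generators serve a unit load and that the prices $0$ and $1$ are assigned to them at random in each round. The optimum pays nothing, while any algorithm pays at least $(T-\E\mathcal V(T))/2$ in expectation.
\end{remark}

\section{Online Distributed Block Dispatch Algorithm}\label{sec:alg}
After block $k$ the agents decide what they should have dispatched in it, and they dispatch this plan in block $k+2$.

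Let $\hat d_k$ and $\hat r_k$ be the averages of $d_t$ and $\bar r_t$ over $I_k$. Let $\phi_k$ be a convex \emph{cost model} known at the end of block $k$. A plan is a point $v=(y,\nu)$ of $W_k=X\times[0,\hat r_k]$. With $\tilde A=[A\ \ I]$, define
\[
Z_k(v)=z_{k-1}+\tau(\tilde Av-\hat d_k),\qquad
\mathcal L_k(v)=\tau\phi_k(y)+c_k\Psi(Z_k(v)),
\]
where $z_{k-1}$ is the accumulated imbalance of the earlier plans. Given a target regret $\varepsilon>0$ and a tolerance $\zeta\ge0$, put
\[
\omega=4(\beta^2S^2+\zeta),\qquad c_k=\frac{\varepsilon}{N}\,e^{-\omega(k-1)-4\zeta}.
\]
The plan $v_k=(y_k,\nu_k)\in W_k$ must satisfy
\begin{equation}\label{eq:acc}
\mathcal L_k(v_k)\le\min_{W_k}\mathcal L_k+\zeta c_k\Psi(z_{k-1}).
\end{equation}

\begin{algorithm}[ht]
\caption{Block dispatch}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Given:} $\varepsilon,\tau,\beta,\zeta$ and a cheapest point $x^0\in X$
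\State \textbf{Initialize:} $z_{-1}=z_0=0$ and $y_{-1}=y_0=x^0$
\For{$k=1,\dots,K$}
\State \textbf{Dispatch:} in each round $t\in I_k$, set $x_t=y_{k-2}$ and
\[
r_{i,t}=\min\Big\{\bar r_{i,t},\ \tau\sum_{1\le k'\le k-2}\nu_{i,k'}-\sum_{t'<t}r_{i,t'}\Big\}.
\]
\State \textbf{Plan:} if $2\le k\le K-1$, use the rounds of $I_k$ to compute $v_{k-1}$ and $z_{k-1}=Z_{k-1}(v_{k-1})$.
\EndFor
\end{algorithmic}
\end{algorithm}

We give two ways to compute a plan. The constants $F$, $H$ and $\rho_j$ are defined in Section~\ref{sec:ass}, and
\[
\ell=\ln\big(3N(1+FT/\varepsilon)\big)\ge1 .
\]

\emph{Solver G (gathering).} Set
\[
M=(S^2HT\ell)^{1/3},\quad \tau=\lfloor M/H\rfloor+D+1,\quad
\beta=\frac{\ell}{M+2S\ell+H},\quad\zeta=0 .
\]
The agents flood $\hat d_k$, $\hat r_k$ and $\phi_k$, which takes at most $D$ rounds. Each then minimizes $\mathcal L_k$, with a common rule for ties.

\emph{Solver L (local).} Set
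\[
\bar S^2=S^2+6H^2,\quad
\tau=\Big\lceil\Big(\frac{\bar S^2T}{H^2\ell}\Big)^{1/3}+\frac{2S}{H}\Big\rceil,\quad
\beta=\frac1{\tau H},\quad\zeta=\frac6{\tau^2}.
\]
Let $\|w\|_\Lambda^2=\sum_j\Lambda_jw_j^2$, where
\[
\Lambda_j=\frac{e\,c_k}{H\rho_j}\sum_i|\tilde A_{ij}|\cosh(\beta z_{i,k-1}).
\]
Start from $v^0=w^0=(x^0,0)$. For $m=1,\dots,\tau$, one iteration per round, put $\vartheta_m=2/(m+1)$ and compute
\begin{align*}
u^m&=(1-\vartheta_m)v^{m-1}+\vartheta_mw^{m-1},\\
\lambda_i^m&=c_k\beta\sinh\big(\beta Z_k(u^m)_i\big),\\
w^m&\in\mathop{\rm argmin}_{w=(y,\nu)\in W_k}
\Big\{\tau\phi_k(y)+\tau\langle\lambda^m,\tilde Aw\rangle+\tfrac{\vartheta_m}{2}\|w-w^{m-1}\|_\Lambda^2\Big\},\\
v^m&=(1-\vartheta_m)v^{m-1}+\vartheta_mw^m .
\end{align*}
The output is $v_k=v^\tau$. Both solvers have $\beta S\le1/2$.

\begin{remark}
In (M1) and (M2) the primal step splits into scalar problems, with closed-form solutions for quadratic costs. An iteration uses one exchange of angles or flows and one exchange of the multipliers $\lambda_i^m$. Two more exchanges per block carry $z_{i,k-1}$ and $v_k$. Every message is a single number.
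\end{remark}

\section{Regret Analysis}\label{sec:an}
\subsection{Assumptions}\label{sec:ass}
\begin{assumption}\label{as:1}
The set $X$ is compact and convex. The costs $f_t$ and the models $\phi_k$ are continuous and convex, with values in $[0,F]$. A point $x^0\in X$ with $f_t(x^0)=0$ for all $t$ is known.
\end{assumption}
For a fixed known cost, the last condition is a normalization. For increasing generator costs, take zero generation and drop the constant terms.

\begin{assumption}\label{as:2}
There is $H>0$ such that $\|Ax+r-d_t\|_\infty\le H$ for all $t$, all $x\in X$ and all $0\le r\le\bar r_t$.
\end{assumption}

\begin{assumption}\label{as:3}
An $S$-balanced schedule exists. The agents know $S$, $H$, $F$, $N$ and $T$.
\end{assumption}

The last assumption is needed only for Solver L. It holds in (M1) and (M2) with generator costs, after enlarging $H$ in terms of the data at each bus and its neighbours.

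\begin{assumption}\label{as:4}
The set $X$ is a box, and the costs and models are separable across coordinates. Each coordinate $j$ of $(x,r)$ belongs to one agent, and $\tilde A_{ij}\ne0$ only if $i$ is that agent or a neighbour. Coordinate $j$ ranges over an interval of known length $\rho_j>0$, and $\sum_j|\tilde A_{ij}|\rho_j\le H$ for every $i$. Coordinates that are identically zero are omitted.
\end{assumption}

Throughout this section Assumptions~\ref{as:1}--\ref{as:3} are in force unless stated otherwise, together with Assumption~\ref{as:4} when Solver L is used.

\subsection{General Relations}
Fix an $S$-balanced schedule. For $1\le k\le K-2$, let $v_k^*=(y_k^*,\nu_k^*)\in W_k$ be its average over $I_k$. For $0\le k\le K-2$, put
\[
\sigma_k=s^*_{k\tau},\qquad \xi_k=z_k-\sigma_k,\qquad
Q_k=\frac\varepsilon N e^{-\omega k}\Psi(\xi_k).
\]
Thus $Q_0=\varepsilon$. The algorithm penalizes $z_k$, whereas the analysis needs the unobserved $\xi_k$. The first lemma shows that the relative loss from this shift is of second order in $\beta S$, however far the state moves in a block.

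\begin{lemma}\label{lem:shift}
If $\|\sigma\|_\infty\le S$ and $\beta S\le1/2$, then for all $\xi,\xi'\in\R^N$,
\[
2\Psi(\xi+\sigma)-2\Psi\Big(\frac{\xi+\xi'}2+\sigma\Big)\ge e^{-4\beta^2S^2}\Psi(\xi)-\Psi(\xi').
\]
\end{lemma}

\begin{lemma}\label{lem:solver}
Both solvers satisfy \eqref{eq:acc}.
\end{lemma}

\begin{lemma}\label{lem:block}
For $1\le k\le K-2$,
\begin{equation}\label{eq:block}
2\tau\Big[\phi_k(y_k)-\phi_k\Big(\frac{y_k+y_k^*}2\Big)\Big]+Q_k\le Q_{k-1},
\end{equation}
and consequently
\begin{equation}\label{eq:sum}
\tau\sum_{k'=1}^k\big[\phi_{k'}(y_{k'})-\phi_{k'}(y_{k'}^*)\big]+Q_k\le\varepsilon .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:exec}
The decisions of Algorithm~\ref{alg} are feasible, and $\|s_t-z_{k-2}\|_\infty\le7\tau H$ for $t\in I_k$.
\end{lemma}

\subsection{Main Results}
\begin{theorem}\label{th:reg}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, and Assumption~\ref{as:4} for Solver L. With either solver, Algorithm~\ref{alg} has the following regret against every $S$-balanced schedule.
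\begin{enumerate}[label=(\alph*)]
\item If $f_t=f$ is fixed and $\phi_k=f$, then $\mathcal R(T)\le\varepsilon$.
\item Let $f_t(x)=\sum_i(a_i^tp_i^2+b_i^tp_i)$, summed over the generator buses, with $0\le p_i\le P$. Suppose that the coefficient vectors are i.i.d. over time with an unknown law, that $0<\underline a\le a_i^t\le\bar a$, and that $0\le b_i^t\le\bar b$. Suppose that the loads, availabilities and benchmark do not depend on the realized costs. If $\phi_k$ is the average of $f_1,\dots,f_{k\tau}$, then
\[
\E\,\mathcal R(T)\le\varepsilon+\frac{N(2\bar aP+\bar b)^2}{8\underline a}\,(1+\ln T).
\]
\item For arbitrary costs and $\phi_k=f_{k\tau}$, we have $\mathcal R(T)\le\varepsilon+3\tau\Delta_T$, where $\Delta_T=\sum_{t<T}\max_X|f_{t+1}-f_t|$.
\end{enumerate}
\end{theorem}

\textit{Proof:}
Let $f\ge0$ be convex with $f(x^0)=0$. The first two blocks cost nothing, and each plan is used at most $\tau$ times. By Jensen's inequality, $\tau f(y_k^*)\le\sum_{t\in I_k}f(x_t^*)$. Hence
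\begin{equation}\label{eq:lag}
\sum_{t=1}^T\big[f(x_t)-f(x_t^*)\big]\le\tau\sum_{k=1}^{K-2}\big[f(y_k)-f(y_k^*)\big].
\end{equation}

(a) Combine \eqref{eq:lag} with \eqref{eq:sum} and $Q_k\ge0$.

(b) Let $f=\E f_t$, with coefficients $a_i,b_i$. Since $x_t$ is independent of $f_t$, the expected regret equals the expectation of the left side of \eqref{eq:lag}. Fix $k$. Let $\hat a_i,\hat b_i$ be the coefficients of $\phi_k$, and let $\delta_i$ be the difference between the outputs of generator $i$ in $y_k$ and in $y_k^*$. Then
\[
2\Big[\phi_k(y_k)-\phi_k\Big(\frac{y_k+y_k^*}2\Big)\Big]
=\phi_k(y_k)-\phi_k(y_k^*)+\frac12\sum_i\hat a_i\delta_i^2 .
\]
With $\chi_{i,k}=2P|a_i-\hat a_i|+|b_i-\hat b_i|$, we also have
\[
(f-\phi_k)(y_k)-(f-\phi_k)(y_k^*)\le\sum_i\chi_{i,k}|\delta_i|
\le\sum_i\Big(\frac{\underline a}2\delta_i^2+\frac{\chi_{i,k}^2}{2\underline a}\Big).
\]
Since $\hat a_i\ge\underline a$, inequality \eqref{eq:block} gives
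\[
\tau\big[f(y_k)-f(y_k^*)\big]\le Q_{k-1}-Q_k+\frac{\tau}{2\underline a}\sum_i\chi_{i,k}^2 .
\]
A random variable in $[0,c]$ has standard deviation at most $c/2$. Minkowski's inequality therefore gives $\E\chi_{i,k}^2\le(2\bar aP+\bar b)^2/(4k\tau)$. Summing over $k$ proves (b).

(c) For $1\le k\le K-2$, replace $f_t(x_t)$ by $\phi_k(x_t)$ when $t\in I_{k+2}$, and replace $f_t(x_t^*)$ by $\phi_k(x_t^*)$ when $t\in I_k$. Each term of $\Delta_T$ is charged at most $2\tau$ times by the first replacement and at most $\tau$ times by the second. As in \eqref{eq:lag}, what remains is at most $\tau\sum_k[\phi_k(y_k)-\phi_k(y_k^*)]\le\varepsilon$. \qed

\begin{theorem}\label{th:viol}
Let Assumptions~\ref{as:1}--\ref{as:3} hold. For every sequence of cost models, Solver G gives
\[
\mathcal V(T)\le12\,(S^2HT\ell)^{1/3}+7HD+8H+3S\ell .
\]
If Assumption~\ref{as:4} also holds, Solver L gives
\[
\mathcal V(T)\le12\,\big((S^2+6H^2)HT\ell^2\big)^{1/3}+(8H+17S)\ell .
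\]
\end{theorem}

\textit{Proof:}
By \eqref{eq:sum} and $0\le\phi_k\le F$, we have $Q_k\le\varepsilon+FT$. Since $\Psi(\xi)\ge\frac12e^{\beta\|\xi\|_\infty}$, it follows that $\beta\|\xi_k\|_\infty\le\ell+\omega k$. Now $k\le T/\tau$ and $\|z_k\|_\infty\le\|\xi_k\|_\infty+S$. Lemma~\ref{lem:exec} yields
\begin{equation}\label{eq:master}
\mathcal V(T)\le7\tau H+S+\frac\ell\beta+\frac{\omega T}{\beta\tau}.
\end{equation}

For Solver G, $\tau H\le M+H(D+1)$ and $\ell/\beta=M+2S\ell+H$. The last term of \eqref{eq:master} is $4\beta S^2T/\tau$. It vanishes if $S=0$. Otherwise $\beta\le\ell/M$ and $\tau\ge M/H$ bound it by $4M$. Adding the terms proves the first claim.

For Solver L, put $M'=(\bar S^2HT\ell^2)^{1/3}$. Then
\[
7\tau H+\ell/\beta\le8\ell\tau H\le8M'+16S\ell+8H\ell .
\]
The last term of \eqref{eq:master} equals $4\bar S^2T/(H\tau^2)\le4M'$. This proves the second claim. \qed

\begin{corollary}[Nonconvex models]\label{cor:ac}
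Fix a network with $X$ compact and with known continuous $q:X\to\R^N$ and $f:X\to\R$, without any convexity. Fix $S>0$, and let Assumptions~\ref{as:2} and~\ref{as:3} hold with $q(x)$ in place of $Ax$. For loads and availabilities chosen in advance, there is a randomized distributed algorithm with $x_t\in X$ in every round, $\E\mathcal R(T)\le1$ and $\E\mathcal V(T)=O((T\log T)^{1/3})$. The implied constant depends on the network, $S$ and $H$.
\end{corollary}

\textit{Proof:}
Normalize $\min_Xf=0$. Run Solver G with $\varepsilon=1$ on the convex hull of $\{(q(x),f(x)):x\in X\}$, starting from a minimizer of $f$. Injection and cost are linear on this set. The constants $H$ and $F$ are unchanged, and every original schedule remains a schedule.

By Carath\'eodory's theorem, a plan is a convex combination of at most $N+2$ original points. Split $[0,1)$ into intervals whose lengths are their weights, and draw $U$ uniformly from $[0,1)$, independently for each block. In the $m$th round of the block, use the point whose interval contains $(m-1+U)/\tau$.

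In a full block, a point of weight $\gamma$ is used $\tau\gamma$ times in expectation, with error less than one. As $f\ge0$, inequality \eqref{eq:lag} holds in expectation, so the expected regret is at most $1$.

The injection errors of the full blocks are independent, have mean zero, and have $\infty$-norm at most $(N+2)H$. By Doob's inequality, their largest partial sum has expected Euclidean norm at most $2(N+2)H\sqrt{NT/\tau}$. An unfinished block adds at most $2\tau H$ at each bus. Since $\tau=\Theta((T\ell)^{1/3})$ and $1\le\ell=O(\log T)$, Theorem~\ref{th:viol} completes the proof. \qed

Minimizing over this convex hull may be computationally hard.

\section{Worst-Case Examples}\label{sec:low}
In this section the cost is fixed and known, and $\bar r_t=0$. An \emph{$(R,V)$-algorithm} is a possibly randomized algorithm with $\E\mathcal R(T)\le R$ and $\E\mathcal V(T)\le V$ for every load sequence satisfying Assumptions~\ref{as:2} and~\ref{as:3} and every $S$-balanced schedule. The block length $\tau$ now belongs to the example.

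In each example the benchmark responds optimally to a martingale of prices, and the algorithm learns each price one block late. A \emph{price process} is a martingale $(\mu_k)_{k\ge0}$ with finitely many values, with $\mu_0$ deterministic and $\mu_k=\mu_n$ for $k\ge n$, where $n\tau<T$.

\begin{lemma}\label{lem:price}
Let $\mathcal K$ be a compact set of pairs $(q,C)$, where $q$ is a vector and $C$ a scalar. Let $g(\mu)=\max_{\mathcal K}\{\langle\mu,q\rangle-C\}$, and let $(\mu_k)$ be a price process. Suppose that, for $t\in I_k$:
\begin{enumerate}[label=(\roman*)]
\item $(q_t^*,C_t^*)\in\mathcal K$ is a function of $\mu_k$ and attains $g(\mu_k)$;
\item $(q_t,C_t)\in\mathcal K$ depends only on $\mu_0,\dots,\mu_{k-1}$ and on randomness independent of the prices.
\end{enumerate}
Then
\[
\E\sum_t(C_t-C_t^*)+\E\Big\langle\mu_n,\sum_t(q_t^*-q_t)\Big\rangle\ge\tau\big[\E g(\mu_n)-g(\mu_0)\big].
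\]
\end{lemma}

We twice use the symmetric walk $Y_k$ that starts at $0$, has steps $\pm1/J$ for an integer $J\geq1$, is absorbed at $\pm1$, and is stopped after $n=J^2$ steps. Let $\pi$ be its absorption probability. Then $\E Y_n^2\ge\pi$. Also, $\E Y_n^2$ is $J^{-2}$ times the expected number of moves, so it is at least $1-\pi$. Hence
\begin{equation}\label{eq:walk}
\E Y_n^2\ge1/2 .
\end{equation}

\subsection{A Feeder with an Exactly Balanced Benchmark}
\begin{theorem}\label{th:path}
Let $\tau\ge1$ be an integer and $T>\tau^3$. Consider model (M2) on a path of $N=5\tau$ buses with unit line limits. Buses $1,\dots,\tau$ have generators with range $[0,1]$ and cost $p_i^2/2$. Let $S=0$ and $H=5$. Every distributed $(R,V)$-algorithm, even with unlimited message sizes, satisfies
\[
V+\frac RN\ge\frac{\tau}{80}.
\]
\end{theorem}

\textit{Proof:}
Take $J=\tau$ and the scalar prices $\mu_k=(1+Y_k)/2$. In block $k$, put load $\mu_{k-1}$ at each generator bus, net load $\tau(\mu_k-\mu_{k-1})$ at bus $N$, and no load elsewhere. The schedule $p_i^*=\mu_k$ balances every bus in every round, with line flows of size at most $1/2$. Assumption~\ref{as:2} holds.

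Bus $N$ is at distance at least $4\tau$ from every generator. Its loads in block $k$ travel at most $4(\tau-1)$ hops before the last decision of that block. So the generator outputs in block $k$ depend only on $\mu_0,\dots,\mu_{k-1}$ and the random bits.

Apply Lemma~\ref{lem:price} with $q$ the total generation and $C$ the total cost. On $[0,1]$ we have $g(\mu)=\tau\mu^2/2$. By \eqref{eq:walk}, $\E g(\mu_n)-g(\mu_0)\ge\tau/16$. Line flows cancel in a sum over buses, so $\sum_t(q_t-q_t^*)=\sum_is_{i,T}$. As $|\mu_n|\le1$, we obtain $R+NV\ge\tau^2/16$. \qed

\subsection{A Benchmark with Storage}
For a model $(X,q,f)$, define
\begin{equation}\label{eq:g}
g(\mu)=\max_{x\in X}\{\langle\mu,q(x)\rangle-f(x)\},
\end{equation}
and let $x(\mu)$ be a maximizer. In this subsection we take
\[
H\ge S+\max_{x,x'\in X}\|q(x)-q(x')\|_\infty .
\]
The algorithm may be centralized and may see $d_t$ before it chooses $x_t$.

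\begin{lemma}\label{lem:store}
Suppose that a price process satisfies $\tau\|q(x(\mu_k))-q(x(\mu_{k-1}))\|_\infty\le S$ for all $k\geq1$. Then every $(R,V)$-algorithm satisfies
\[
R+V\,\E\|\mu_n\|_1\ge\tau\big[\E g(\mu_n)-g(\mu_0)\big].
\]
\end{lemma}

\begin{theorem}\label{th:log}
Fix $P\ge S>0$, $H=2P$ and $\eta\in(0,1/3]$. For all large $T$ there is an increasing, convex, $1$-Lipschitz cost on $[0,P]$, depending on $T$, with the following property. On a single bus with this generator, every $(R,V)$-algorithm with $R\le T^{1/3-\eta}$ has
\[
V\ge\tfrac1{15}\,(\eta S^2PT\ln T)^{1/3}.
\]
\end{theorem}

\textit{Proof:}
Let $\alpha=\eta\ln T$ and
\[
f(p)=\frac P\alpha\big(e^{\alpha(p/P-1)}-e^{-\alpha}\big).
\]
For $u\in[0,1]$, the best response to the price $\mu=e^{\alpha(u-1)}$ is $p=Pu$. At such prices $g(\mu)=P\mu(u-1/\alpha)$, up to an additive constant.

Let $J$ be the largest even integer not exceeding $(P\alpha T/(5S))^{1/3}$. Put
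\[
\delta=\alpha/J,\qquad n=\lceil3J^2/\alpha\rceil,\qquad\tau=\lfloor SJ/P\rfloor .
\]
For large $T$ we have $\alpha\ge3$, $\delta\le1$, $\tau\ge1$ and $n\tau\le4SJ^3/(P\alpha)<T$.

Let $u_k$ start at $1/2$, move by $\pm1/J$, and be absorbed at $0$ and $1$. An upward step has probability $1/(1+e^\delta)$, and the walk stops after $n$ steps. Then $\mu_k=e^{\alpha(u_k-1)}$ is a price process. It satisfies the hypothesis of Lemma~\ref{lem:store}, because $\tau P/J\le S$.

Let $\mathbb Q$ be the probability measure with density $\mu_n/\mu_0$. Then
\[
\E g(\mu_n)-g(\mu_0)=P\mu_0G,\qquad G=\E_{\mathbb Q}u_n-\tfrac12 .
\]
Under $\mathbb Q$, an upward step has probability $e^\delta/(1+e^\delta)$. Before absorption the drift is therefore $\tanh(\delta/2)/J\ge\alpha/(3J^2)$. Writing $\pi=\mathbb Q(0<u_n<1)$, we get $G\ge n\pi\alpha/(3J^2)\ge\pi$.

On the other hand, $\mathbb Q(u_n=0)\le e^{-\alpha/2}\le1/4$, so
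\[
G\ge\mathbb Q(u_n=1)-\tfrac12\ge\tfrac14-\pi .
\]
Adding the two estimates gives $G\ge1/8$.

Since $\E\mu_n=\mu_0=e^{-\alpha/2}$, Lemma~\ref{lem:store} yields
\[
V\ge\frac{\tau P}8-Re^{\alpha/2}
\ge\frac{1-o(1)}{8}\Big(\frac{S^2P\alpha T}5\Big)^{1/3}-T^{1/3-\eta/2}.
\]
The claim follows because $8\cdot5^{1/3}<15$. \qed

For fixed $N$, $F$ and $\varepsilon$, this matches the leading term for Solver G in $S$, $H$ and $T$, including the logarithm. The next theorem shows that the exponent does not rely on a specially designed cost.

\begin{theorem}\label{th:every}
Fix $S>0$. Let $X$ be compact and semialgebraic, and let $q$ and $f$ be continuous and semialgebraic. Suppose that $g$ in \eqref{eq:g} is not a maximum of finitely many affine functions. Then there is $c>0$ such that, for all large $T$, every $(R,V)$-algorithm has $\max\{R,V\}\ge cT^{1/3}$.
\end{theorem}

\textit{Proof:}
The function $g$ is finite, convex and semialgebraic. By cell decomposition \cite{vdm}, a semialgebraic function on $\R^N$ is $C^2$ on each of finitely many connected open sets whose union is dense.

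Suppose that the Hessian of $g$ vanishes on all of these sets. Then $g$ agrees on each with an affine function, which is a global minorant by convexity. By continuity, $g$ is the maximum of these functions, contrary to the hypothesis.

Hence there are $\mu_0$, a vector $h$ and $\kappa>0$ such that $g$ is $C^2$ near the segment $\mu_0+[-1,1]h$, and $h^\top\nabla^2g\,h\ge\kappa$ on it. On this segment $q(x(\mu))=\nabla g(\mu)$. Let $L>0$ be a Lipschitz constant of $y\mapsto\nabla g(\mu_0+yh)$ on $[-1,1]$, in the $\infty$-norm. Take
\[
J=\big\lfloor(LT/(2S))^{1/3}\big\rfloor,\qquad\tau=\lfloor SJ/L\rfloor,\qquad\mu_k=\mu_0+Y_kh .
\]
Then $J^2\tau<T$ and Lemma~\ref{lem:store} applies. By \eqref{eq:walk}, $\E g(\mu_n)-g(\mu_0)\ge\kappa/4$. Thus
\[
R+(\|\mu_0\|_1+\|h\|_1)V\ge\kappa\tau/4,
\]
and $\tau=\Theta(T^{1/3})$. \qed

\begin{remark}
DC models, and AC models in rectangular coordinates, are semialgebraic when their costs are. Suppose that one generator has range $[0,P]$ with $P>0$ and cost $ap^2+bp$ with $a>0$. Then $g$ is a convex function plus $\max_{0\le p\le P}\{(\mu_i-b)p-ap^2\}$. The latter is strictly convex for $b<\mu_i<b+2aP$, so Theorem~\ref{th:every} applies. With Corollary~\ref{cor:ac}, the best achievable $\max\{R,V\}$ for $S>0$ lies between $\Omega(T^{1/3})$ and $O((T\log T)^{1/3})$ on every such network.
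\end{remark}

\begin{remark}
Consider radial networks that satisfy Assumptions~\ref{as:1}--\ref{as:4} with $H=5$, and have fixed $1$-Lipschitz generator costs, diameter at most $D$ and at most $T$ buses. Fix $S\in[0,1]$ and require regret at most $1$. For large $D$ and $T$, Theorems~\ref{th:reg}--\ref{th:log} determine the best worst-case violation of a distributed algorithm up to logarithmic factors. It is $\min\{D,T^{1/3}\}$ if $S=0$, and $T^{1/3}$ if $S>0$.
\end{remark}

\section{Conclusion}\label{sec:con}
With a fixed convex cost and arbitrary bounded loads, distributed dispatch can match every $S$-balanced schedule to within a constant, using buffers of size $\tilde O(T^{1/3})$. The exponent is optimal. Two questions remain. One is the exact logarithmic factor for local algorithms. The other is whether the diameter term can be removed on meshed networks with hard line limits, which Solver L does not cover.

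\section*{Appendix}
\subsection*{A. Proof of Lemma~\ref{lem:shift}}
For real $a,b,\gamma$,
\[
2\gamma(a^2-ab)+b^2=(b-\gamma a)^2+\big(1-(\gamma-1)^2\big)a^2 .
\]
Take $a=e^{\pm\beta\xi_i/2}$, $b=e^{\pm\beta\xi_i'/2}$ and $\gamma=e^{\pm\beta\sigma_i}$, with a common sign. Since $\beta S\le1/2$,
\[
(\gamma-1)^2\le(e^{\beta S}-1)^2\le2\beta^2S^2\le\tfrac12 .
\]
Using $1-x\ge e^{-2x}$ on $[0,1/2]$, we get
\[
2\gamma(a^2-ab)\ge e^{-4\beta^2S^2}a^2-b^2 .
\]
Average over the two signs and sum over $i$. \qed

\subsection*{B. Proof of Lemma~\ref{lem:solver}}
Solver G is exact, so consider Solver L and write $\psi(v)=c_k\Psi(Z_k(v))$.

Every $v\in W_k$ is the block average of feasible decisions: use $y$ in each round, and a constant fraction of each renewable. Assumption~\ref{as:2} thus gives
\[
\beta\|Z_k(v)-z_{k-1}\|_\infty\le\beta\tau H=1 .
\]
By the Cauchy--Schwarz inequality and Assumption~\ref{as:4},
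\[
(\tilde Aw)_i^2\le H\sum_j|\tilde A_{ij}|w_j^2/\rho_j .
\]
Together with \eqref{eq:cosh}, these show that on $W_k$
\[
w^\top\nabla^2\psi\,w\le\frac{e\,c_k}{H^2}\sum_i\cosh(\beta z_{i,k-1})(\tilde Aw)_i^2\le\|w\|_\Lambda^2 .
\]

Let $v^\circ$ minimize $\mathcal L_k$. Obtain $l_m$ from $\mathcal L_k$ by linearizing $\psi$ at $u^m$. Then $l_m$ is convex and $l_m\le\mathcal L_k$. Since $\nabla\psi(u^m)=\tau\tilde A^\top\lambda^m$, the point $w^m$ minimizes $l_m+\frac{\vartheta_m}2\|\cdot-w^{m-1}\|_\Lambda^2$ over $W_k$. All iterates lie in $W_k$, and $v^m-u^m=\vartheta_m(w^m-w^{m-1})$. Therefore
\begin{align*}
\mathcal L_k(v^m)
&\le l_m(v^m)+\tfrac{\vartheta_m^2}2\|w^m-w^{m-1}\|_\Lambda^2\\
&\le(1-\vartheta_m)l_m(v^{m-1})+\vartheta_m\Big[l_m(w^m)+\tfrac{\vartheta_m}2\|w^m-w^{m-1}\|_\Lambda^2\Big]\\
&\le(1-\vartheta_m)\mathcal L_k(v^{m-1})+\vartheta_m\mathcal L_k(v^\circ)
+\tfrac{\vartheta_m^2}2\big[\|v^\circ-w^{m-1}\|_\Lambda^2-\|v^\circ-w^m\|_\Lambda^2\big].
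\end{align*}
Subtract $\mathcal L_k(v^\circ)$, divide by $\vartheta_m^2$ and sum over $m$. Here $\vartheta_1=1$, and $(1-\vartheta_m)/\vartheta_m^2\le1/\vartheta_{m-1}^2$ for $m\ge2$. We obtain
\[
\mathcal L_k(v^\tau)-\mathcal L_k(v^\circ)
\le\frac{2\|v^\circ-w^0\|_\Lambda^2}{(\tau+1)^2}
\le\frac2{\tau^2}\sum_j\Lambda_j\rho_j^2
\le\frac{2e}{\tau^2}\,c_k\Psi(z_{k-1}).
\]
This proves \eqref{eq:acc}, since $2e<6$. \qed

\subsection*{C. Proof of Lemma~\ref{lem:block}}
We have
\[
Z_k(v_k)=\xi_k+\sigma_k,\qquad
Z_k(v_k^*)=z_{k-1}+\sigma_k-\sigma_{k-1}=\xi_{k-1}+\sigma_k .
\]
In \eqref{eq:acc}, compare $v_k$ with the feasible point $(v_k+v_k^*)/2$. Multiplying by two and applying Lemma~\ref{lem:shift} gives
\[
2\tau\Big[\phi_k(y_k)-\phi_k\Big(\frac{y_k+y_k^*}2\Big)\Big]
+c_k\big[e^{-4\beta^2S^2}\Psi(\xi_k)-\Psi(\xi_{k-1})\big]\le2\zeta c_k\Psi(z_{k-1}).
\]
By \eqref{eq:cosh}, $\Psi(z_{k-1})\le2\Psi(\xi_{k-1})$. The definition of $c_k$ gives
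\[
c_ke^{-4\beta^2S^2}=\frac\varepsilon Ne^{-\omega k},\qquad
c_k(1+4\zeta)\le\frac\varepsilon Ne^{-\omega(k-1)} .
\]
This proves \eqref{eq:block}. By convexity, the first term of \eqref{eq:block} is at least $\tau[\phi_k(y_k)-\phi_k(y_k^*)]$. Summing gives \eqref{eq:sum}. \qed

\subsection*{D. Proof of Lemma~\ref{lem:exec}}
Fix a bus $i$. For $t\in I_k$, let
\[
b_t=\tau\sum_{1\le k'\le k-2}\nu_{i,k'}-\sum_{t'\le t}r_{i,t'}
\]
be the renewable energy that has been planned but not yet delivered. By induction, $b_t\ge0$ and $0\le r_{i,t}\le\bar r_{i,t}$. As $y_{k-2}\in X$, the decisions are feasible. For $k\le2$ we have $b_t=0$ and $|s_{i,t}|\le2\tau H$. Assume now that $k\ge3$.

Let $t_0\le t$ be the last round with $b_{t_0}=0$, and let $t_0\in I_{k_0}$, so that $k_0\ge2$. After $t_0$, all available renewable power is used. Since $\tau\nu_{i,k'}\le\sum_{t'\in I_{k'}}\bar r_{i,t'}$,
\[
b_t\le\sum_{t'=(k_0-2)\tau+1}^{(k-2)\tau}\bar r_{i,t'}-\sum_{t'=t_0+1}^{t}\bar r_{i,t'}
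\le\sum_{t'=(k_0-2)\tau+1}^{t_0}\bar r_{i,t'}\le4\tau H .
\]
The last step uses $\bar r_{i,t'}\le2H$, which follows from Assumption~\ref{as:2}.

Write $t=(k-1)\tau+m$ with $1\le m\le\tau$. Up to round $t$, the point $x^0$ has been used $2\tau$ times, the plan $y_{k-2}$ has been used $m$ times, and each earlier plan $\tau$ times. Hence
\[
s_{i,t}-z_{i,k-2}=\sum_{t'=(k-2)\tau+1}^t(Ax^0-d_{t'})_i+(\tau-m)\big(Ax^0-Ay_{k-2}\big)_i-b_t .
\]
Its absolute value is at most $(\tau+m)H+2(\tau-m)H+4\tau H\le7\tau H$. \qed

\subsection*{E. Proof of Lemma~\ref{lem:price}}
For $t\in I_k$, the martingale property gives
\begin{align*}
\E[\langle\mu_n,q_t^*\rangle-C_t^*]&=\E[\langle\mu_k,q_t^*\rangle-C_t^*]=\E g(\mu_k),\\
\E[\langle\mu_n,q_t\rangle-C_t]&=\E[\langle\mu_{k-1},q_t\rangle-C_t]\le\E g(\mu_{k-1}).
\end{align*}
Subtract and sum over $t$. The first $n$ blocks have $\tau$ rounds each, and $\mu_k=\mu_{k-1}$ afterwards. The sum therefore telescopes to the claim. \qed

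\subsection*{F. Proof of Lemma~\ref{lem:store}}
Write $q^k=q(x(\mu_k))$ and $q^{-1}=q^0$. In block $k$, let the load be $q^{k-1}$, with an extra $\tau(q^{k-1}-q^{k-2})$ in the first round. Assumption~\ref{as:2} holds by the choice of $H$.

The schedule $x_t^*=x(\mu_k)$ has accumulated imbalance $m(q^k-q^{k-1})$ after $m$ rounds of block $k$. It is therefore $S$-balanced, and $s_T^*=0$ because $T>n\tau$.

The loads through block $k$ depend only on $\mu_0,\dots,\mu_{k-1}$. So Lemma~\ref{lem:price} applies with $(q_t,C_t)=(q(x_t),f(x_t))$, and $\sum_t(q_t^*-q_t)=-s_T$. Conditionally on the prices, the expected regret is at most $R$ and the expectation of $\|s_T\|_\infty$ is at most $V$. H\"older's inequality completes the proof. \qed

\end{document}
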